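# THE EXACT SOLVABILITY RANGE OF MULTIVALUED EXTENDED GENERAL QUASI VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*We study multivalued extended general quasi variational inequalities in a real Hilbert space, assuming that the projection onto the constraint set is a Lipschitz function of the state. For a Lipschitz and surjective constraint operator, we prove existence under a coupling condition that needs neither convex nor compact values. In dimension at least two, we deduce a condition on the monotonicity and Lipschitz constants of Noor, Noor, Khan and Ghiura that is necessary and sufficient for all problems with those constants to be solvable. An explicit projection method converges linearly on this whole range. When the two auxiliary operators coincide, the condition says that four angles have sum less than $\pi/2$. If, in addition, the constraint sets are uniformly bounded, the dimension is at least four and the original operator hypotheses hold, exactly the endpoint $\pi/2$ is gained. A Wiener-Hopf argument gives a local version of the existence theorem.*

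**Keywords:** Quasi variational inequalities; Multivalued operators; Projection operator; Linear convergence; Wiener-Hopf equations.

**MSC2020:** 49J40, 47H04, 90C33.

## 1. Introduction

A quasi variational inequality is a variational inequality whose constraint set moves with the unknown. Such problems go back to the work of Bensoussan and Lions [1] on impulse control. Without compactness, existence theorems usually limit the speed of the moving set. This speed is measured by a constant $\nu$, the Lipschitz constant of the projection as a function of the state.

For a single valued, $\alpha$-strongly monotone and $\beta$-Lipschitz operator, Noor and Oettli [11] obtained existence when $\nu<1-\sqrt{1-\alpha^2/\beta^2}$. Nesterov and Scrimali [8] enlarged the range to $\nu<\alpha/\beta$. Wachsmuth [17] proved that this bound is sharp for unique solvability. For translates of a fixed set, he also found the sharp bound for gradient operators. Recent methods for single valued problems are due to Jardim, Sagastizábal and Solodov [4] and to Smith and Jalilzadeh [16].

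Noor [9] treated problems with two multivalued operators by the selection technique of Nadler [7]. Noor, Noor, Khan and Ghiura [10] extended this theory to problems with two auxiliary operators $h_1,h_2$. Their main theorem gives existence and convergence under condition (2) below. It has two limitations. In the classical case, (2) reduces to the bound of [11] rather than that of [8]. Also, its monotonicity hypothesis forces the principal operator to be single valued, a phenomenon pointed out by Liu and Li [6]. For inclusions with convex values, the second difficulty can be avoided by relaxed one-sided Lipschitz conditions; see Beyn and Rieger [2] and Rieger and Weth [14].

In this paper, we remove both limitations. The earlier sharp arguments do not apply directly: the proof in [8] compares the unique solutions of two variational inequalities, and the change of variables in [17] needs translated sets. Instead, we carry a point and its normal vector from one constraint set to the next by projecting from far out on the normal ray. This changes the normal by as little as we wish.

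Section 2 states the problem and the hypotheses. In Section 3, we prove the general existence theorem and determine the exact range of the constants of [10] in dimension at least two. For $h_1=h_2$, dimension at least four and the operator hypotheses of [10], we also settle the case of uniformly bounded constraint sets. Section 4 gives an explicit linearly convergent method, and Section 5 localizes the existence theorem. The classical single valued case of our criterion is due to [8, 17]. To our knowledge, the multivalued results are new.

## 2. Formulation and Basic Results

Let $H\neq\{0\}$ be a real Hilbert space. Let $T,V$ be multivalued operators on $H$ with nonempty closed values, and let $\Omega(u)$ be nonempty, closed and convex for each $u\in H$. Let $h_1,h_2:H\to H$ and $N:H\times H\to H$ be continuous, and let $\rho>0$. A triple $s=(u,w,y)$ is *admissible* if $w\in T(u)$ and $y\in V(u)$. Put
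$$F(s)=\rho N(w,y)+h_2(u)-h_1(u).$$
We seek an admissible triple such that
$$h_2(u)\in\Omega(u),\qquad \langle F(s),x-h_2(u)\rangle\ge0\quad\forall x\in\Omega(u).\tag{1}$$

**Remark 2.1.** In [10] the test points are written as $h_1(v)$. This is equivalent, since $h_1$ is onto there. The requirement $h_1(u)\in\Omega(u)$ is also listed in [10], but the fixed point equation solved there does not imply it. It cannot be guaranteed, as one sees from $\Omega\equiv\{0\}$, $h_2(u)=u$ and $h_1(u)=u+a$ with $a\ne0$. We therefore omit it. It is automatic if $h_1=h_2$, which is the problem of [9].

Fix positive constants $\alpha,\beta,\mu,\eta,\sigma_i,\delta_i$ with $\alpha\le\beta\mu$ and $\sigma_i\le\delta_i$, and constants $\xi,\nu\ge0$. We write $P_K$ for the projection onto a closed convex set $K$, and consider the following hypotheses.

**(A1)** $h_i$ is $\sigma_i$-strongly monotone and $\delta_i$-Lipschitz, for $i=1,2$. In particular, $h_i$ is bijective.

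**(A2)** $N$ is $\beta$-Lipschitz in its first argument and $\eta$-Lipschitz in its second.

**(A3)** For every admissible $(u,w,y)$ and every $u'\in H$, there are $w'\in T(u')$ and $y'\in V(u')$ with
$$\|w'-w\|\le\mu\|u'-u\|,\qquad \|y'-y\|\le\xi\|u'-u\|,$$
$$\langle N(w',y)-N(w,y),u'-u\rangle\ge\alpha\|u'-u\|^2 .$$

**(A4)** $\|P_{\Omega(u')}[z]-P_{\Omega(u)}[z]\|\le\nu\|u'-u\|$ for all $u,u',z\in H$.

In [10], a stronger form of (A3) is used:

**(A3′)** $T,V$ have compact values and are Lipschitz in the Hausdorff metric with constants $\mu,\xi$. The last inequality in (A3) holds for *all* $w\in T(u)$, $w'\in T(u')$ and $y\in H$.

Choosing nearest points shows that (A3′) implies (A3). Theorems 3.1 and 4.1 of [10] assume (A1), (A2), (A3′), (A4) and
$$\nu+\sum_{i=1}^2\sqrt{1-2\sigma_i+\delta_i^2}+\sqrt{1-2\rho\alpha+\rho^2\beta^2\mu^2}+\rho\eta\xi<1.\tag{2}$$

A vector $n$ is *normal* to $K$ at $x$ if $x\in K$ and $\langle n,x'-x\rangle\le0$ for all $x'\in K$. The following facts are standard.

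**Lemma 2.1.** *The vector $n$ is normal to $K$ at $x$ if and only if $x=P_K[x+n]$. Normals $n,n'$ at $x,x'$ satisfy $\langle x'-x,n'-n\rangle\ge0$. Both $P_K$ and $I-P_K$ are nonexpansive.*

Since $P_{m+K}[z]=z-(I-P_K)[z-m]$, the sets $\Omega(u)=m(u)+K$ satisfy (A4) whenever $m$ is $\nu$-Lipschitz; see [8].

**Lemma 2.2** (cf. [6])**.** *Under (A2) and (A3′), the set $N(T(u),y)$ is a singleton for all $u,y\in H$.*

*Proof.* Let $w,\tilde w\in T(u)$ and $v=N(\tilde w,y)-N(w,y)$. Choose $w_t\in T(u+tv)$ with $w_t\to w$ as $t\downarrow0$. Then $\langle N(w_t,y)-N(\tilde w,y),v\rangle\ge0$, and the limit gives $-\|v\|^2\ge0$. □

**Example 2.1.** Let $H=\mathbb C$, $N(w,y)=w$, $V\equiv\{0\}$ and $T(u)=\{e^{i\vartheta}u,e^{-i\vartheta}u\}$ with $0<\vartheta<\pi/2$. Then (A3) holds with $\alpha=\cos\vartheta$ and $\mu=1$. Thus (A3) allows a principal operator that is truly multivalued and has nonconvex values.

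**Lemma 2.3** (cf. [8])**.** *Assume (A4). If $n$ is normal to $\Omega(v)$ at $x$, and $n'$ is normal to $\Omega(v')$ at $x'$, then*
$$\langle x'-x,n'-n\rangle\ge-\nu\|v'-v\|\,\|n'-n\|.$$

*Proof.* For $t>0$, put $p_t=P_{\Omega(v')}[x+tn]-x$. Then $\|p_t\|\le\nu\|v'-v\|$, and $n-p_t/t$ is normal to $\Omega(v')$ at $x+p_t$. Hence $\langle x'-x-p_t,\,n'-n+p_t/t\rangle\ge0$. Apply the Cauchy-Schwarz inequality and let $t\to\infty$. □

## 3. Existence Theory

For $\gamma>0$, define the residual
$$R(s)=h_2(u)-P_{\Omega(u)}[h_2(u)-\gamma F(s)].$$
Lemma 2.1 gives the usual fixed point formulation.

**Lemma 3.1.** *An admissible triple $s$ solves (1) if and only if $R(s)=0$.*

Our basic hypothesis compares increments of $F$ directly with those of $h_2$. For single valued data and $\nu=0$, it is the familiar strong monotonicity of a pair of mappings; see [13].

**Assumption 3.1.** *There are $c,L,\kappa>0$ with the following property. For every admissible $s=(u,w,y)$ and every $u'\in H$, there is an admissible $s'=(u',w',y')$ such that the increments*
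$$d=u'-u,\qquad b=h_2(u')-h_2(u),\qquad f=F(s')-F(s)$$
*satisfy*
$$\|w'-w\|+\|y'-y\|\le\kappa\|d\|,\qquad\|f\|\le L\|d\|,\qquad \langle b,f\rangle\ge\nu\|d\|\|f\|+c\|d\|^2.\tag{3}$$

We call any such $s'$ a *successor* of $s$. Suppose that $h_2$ is $\delta_2$-Lipschitz, and fix
$$\ell=\frac cL,\qquad\gamma=\frac c{L^2},\qquad\omega=\frac{\ell}{2\delta_2},\qquad\tau=\frac2{\omega^3},\qquad\theta=1-\frac{\omega^2}8.\tag{4}$$
From (3) we have $(\|b\|-\nu\|d\|)\|f\|\ge c\|d\|^2$, and hence
$$(\nu+\ell)\|d\|\le\|b\|\le\delta_2\|d\|.\tag{5}$$
In particular, $\omega\le1/2$. The next lemma is the key estimate. It uses (A4) and (3) only for the single pair $u,u'$.

**Lemma 3.2.** *Assume (A4), and let $s'$ be a successor of $s$. Let $n$ be normal to $\Omega(u)$ at $x$, and put*
$$z=x+\tau n,\quad x'=P_{\Omega(u')}[z],\quad n'=\frac{z-x'}\tau,\quad q=(h_2(u')-x')-(h_2(u)-x).$$
*Then $n'$ is normal to $\Omega(u')$ at $x'$, and*
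$$\ell\|d\|\le\|q\|,\qquad\|\gamma f+n'-n-q\|\le\Big(1-\frac{\omega^2}4\Big)\|q\|.\tag{6}$$

*Proof.* The first claim follows from Lemma 2.1. Put $p=x'-x$. Since $x=P_{\Omega(u)}[z]$, we have $\|p\|\le\nu\|d\|\le\delta_2\|d\|$. Moreover $q=b-p$, so (3) gives $\langle q,f\rangle\ge c\|d\|^2$. It follows that $\ell\|d\|\le\|q\|\le2\delta_2\|d\|$, and
$$\|q-\gamma f\|^2\le\|q\|^2-(2\gamma c-\gamma^2L^2)\|d\|^2=\|q\|^2-\ell^2\|d\|^2\le(1-\omega^2)\|q\|^2 .$$
Finally,
$$\|n'-n\|=\frac{\|p\|}{\tau}\le\frac{\delta_2}{\ell\tau}\|q\|=\frac{\omega^2}4\|q\|.$$
Since $\sqrt{1-\omega^2}\le1-\omega^2/2$, estimate (6) follows. □

**Lemma 3.3.** *Let (A4) and Assumption 3.1 hold, and let $h_2$ be $\delta_2$-Lipschitz. Let $s_k=(u_k,w_k,y_k)$ be admissible triples, each a successor of the previous one. Put*
$$x_k=P_{\Omega(u_k)}[h_2(u_k)-\gamma F(s_k)],\qquad z_k=x_k+\tau\big(h_2(u_k)-\gamma F(s_k)-x_k\big),\tag{7}$$
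*and suppose that*
$$\|h_2(u_{k+1})-P_{\Omega(u_{k+1})}[z_k]\|\le\frac{\omega^2}{16}\|R(s_k)\|\quad\text{for all }k.\tag{8}$$
*Then $s_k$ converges to a solution $(u,w,y)$ of (1), and*
$$\max\Big\{\|u_k-u\|,\ \frac{\|w_k-w\|+\|y_k-y\|}\kappa\Big\}\le\frac{16\,\theta^k}{\ell\omega^2}\|R(s_0)\|.\tag{9}$$

*Proof.* Apply Lemma 3.2 with $x=x_k$ and $n=R(s_k)-\gamma F(s_k)$, so that $z=z_k$. Put $r=h_2(u_{k+1})-x'$. Then $q=r-R(s_k)$. Since $x'=P_{\Omega(u_{k+1})}[x'+n']$, nonexpansiveness gives
$$\|R(s_{k+1})\|\le\|r\|+\|n'+\gamma F(s_{k+1})-r\|=\|r\|+\|\gamma f+n'-n-q\|.$$
By (6) and (8),
$$\|R(s_{k+1})\|\le\Big[\frac{\omega^2}{16}+\Big(1-\frac{\omega^2}4\Big)\Big(1+\frac{\omega^2}{16}\Big)\Big]\|R(s_k)\|\le\theta\|R(s_k)\|.$$
Also $\|u_{k+1}-u_k\|\le\|q\|/\ell\le2\theta^k\|R(s_0)\|/\ell$. Summing these bounds and using (3), we obtain convergence and (9).

Assumption 3.1, applied to $s_k$ and the point $u$, shows that
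$$\operatorname{dist}(w_k,T(u))+\operatorname{dist}(y_k,V(u))\le\kappa\|u_k-u\|.$$
The values are closed, so the limit is admissible. By (A4), $R$ is continuous, and therefore it vanishes at the limit. □

**Theorem 3.1.** *Let (A4) and Assumption 3.1 hold, and let $h_2$ be $\delta_2$-Lipschitz and onto. Then, for each admissible $s_0$, problem (1) has a solution with*
$$\|u-u_0\|\le\frac{16}{\ell\omega^2}\|R(s_0)\|.$$

*Proof.* By (5), $h_2$ is bijective and its inverse is $(\nu+\ell)^{-1}$-Lipschitz. For each $z$, the map $x\mapsto P_{\Omega(h_2^{-1}(x))}[z]$ is therefore a contraction. So, given $s_k$, we can solve $h_2(u_{k+1})=P_{\Omega(u_{k+1})}[z_k]$ and choose a successor $s_{k+1}$ at $u_{k+1}$. Lemma 3.3 applies. □

We now determine the exact replacement for (2). For $\nu<\sigma_2$, put
$$\varphi_0=\arccos\frac\alpha{\beta\mu},\qquad\varphi_i=\arccos\frac{\sigma_i}{\delta_i}\quad(i=1,2),\qquad\chi=\arcsin\frac\nu{\delta_2}.$$
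Write $t_+=\max\{t,0\}$. The interval $\mathcal I=[(\chi-\varphi_2)_+,\ \chi+\varphi_2]$ lies in $[0,\pi/2)$. On it, define
$$\Gamma(\psi)=\frac{\sigma_2-\nu\sin\psi}{\cos\psi}-\delta_1\cos\big((\psi-\varphi_1)_+\big)+\rho\big(\beta\mu\cos(\psi+\varphi_0)-\eta\xi\big).$$

**Theorem 3.2.** *Let $\dim H\ge2$, and fix $\rho$ and the constants in (A1)–(A4). The following statements are equivalent.*

(i) *Every problem (1) satisfying (A1)–(A4) has a solution.*

(ii) *Every such problem with single valued affine $T,V,N,h_1,h_2$ has a solution.*

(iii) *The constants satisfy*
$$\nu<\sigma_2\qquad\text{and}\qquad\Gamma_0:=\min_{\psi\in\mathcal I}\Gamma(\psi)>0.\tag{10}$$

*Under (10), every choice of $(w',y')$ as in (A3) satisfies (3) with*
$$c=(\sigma_2-\nu)\Gamma_0,\qquad L=\delta_1+\delta_2+\rho(\beta\mu+\eta\xi),\qquad\kappa=\mu+\xi.$$

*Proof.* Clearly (i) implies (ii).

*(iii) implies (i).* By Theorem 3.1, it suffices to prove the last assertion. Take $(w',y')$ as in (A3), and put
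$$a=h_1(u')-h_1(u),\qquad t=N(w',y)-N(w,y),\qquad g=N(w',y')-N(w',y).$$
Then $f=b-a+\rho(t+g)$, and the bounds involving $L$ and $\kappa$ are immediate. The case $d=0$ is trivial. After dividing all increments by $\|d\|$, we may assume $\|d\|=1$. Then
$$\begin{gathered}\langle a,d\rangle\ge\sigma_1,\qquad\langle b,d\rangle\ge\sigma_2,\qquad\langle t,d\rangle\ge\alpha,\\ \|a\|\le\delta_1,\qquad\|b\|\le\delta_2,\qquad\|t\|\le\beta\mu,\qquad\|g\|\le\eta\xi.\end{gathered}\tag{11}$$

Call a unit vector $n$ *tangent* if $b=\zeta n+m$ with $\zeta>0$, $m\perp n$ and $\|m\|=\nu$. We claim that $\langle n,f\rangle\ge\Gamma_0$ for every tangent $n$. Let $\psi$ be the angle between $n$ and $d$. Then
$$\sigma_2\le\langle b,d\rangle\le\zeta\cos\psi+\nu\sin\psi .$$
Since $\nu<\sigma_2$, this gives $\cos\psi>0$ and
$$\langle n,b\rangle=\zeta\ge\frac{\sigma_2-\nu\sin\psi}{\cos\psi}.$$
Since $\zeta\le\sqrt{\delta_2^2-\nu^2}=\delta_2\cos\chi$, it also gives $\sigma_2\le\delta_2\cos(\psi-\chi)$. Thus $\psi\in\mathcal I$.

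The angle between $a$ and $d$ is at most $\varphi_1$, so $\langle n,a\rangle\le\delta_1\cos((\psi-\varphi_1)_+)$. Splitting $t$ along $d$ and $d^\perp$, we get
$$\langle n,t\rangle\ge\alpha\cos\psi-\sqrt{\beta^2\mu^2-\alpha^2}\,\sin\psi=\beta\mu\cos(\psi+\varphi_0).$$
Together with $\langle n,g\rangle\ge-\eta\xi$, these bounds give $\langle n,f\rangle\ge\Gamma(\psi)$, which proves the claim.

Now let $\|p\|\le\nu$. In a two-dimensional subspace containing $b$ and $p$, the vector $b-p$ lies in the disc with centre $b$ and radius $\nu$. This disc does not contain the origin. The two rays from the origin that touch it have tangent unit directions $n_\pm$, which coincide if $\nu=0$. Hence $b-p=\lambda_+n_++\lambda_-n_-$ with $\lambda_\pm\ge0$, and
$$\lambda_++\lambda_-\ge\|b-p\|\ge\sigma_2-\nu.$$
Therefore $\langle b-p,f\rangle\ge(\sigma_2-\nu)\Gamma_0$. Minimizing over $p$ gives (3).

*(ii) implies (iii).* Suppose that (10) fails. We first construct an unsolvable problem in $\mathbb C$, viewed as a real plane.

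If $\nu\ge\sigma_2$, take $h_i=\sigma_iI$, $T=(\alpha/\beta)I$, $V=0$, $N(w,y)=\beta w$ and $\Omega(u)=\{\sigma_2u+1\}$. Then $h_2(u)\notin\Omega(u)$ for every $u$.

Otherwise, choose $\psi\in\mathcal I$ with $\Gamma(\psi)\le0$, and put
$$n=e^{i\psi},\qquad\zeta=\frac{\sigma_2-\nu\sin\psi}{\cos\psi},\qquad p=-i\nu n,\qquad b=\zeta n+p,$$
$$a=\delta_1e^{i\min\{\psi,\varphi_1\}},\qquad t=\beta\mu e^{-i\varphi_0},\qquad g=-\eta\xi n.$$
Here $\operatorname{Re}b=\sigma_2$. Since $\psi\in\mathcal I$, we have $0<\zeta\le\delta_2\cos\chi$, and so $|b|\le\delta_2$. Thus (11) holds with $d=1$, and $f=b-a+\rho(t+g)$ satisfies $\langle f,n\rangle=\Gamma(\psi)$. The data
$$h_1(u)=au,\qquad h_2(u)=bu,\qquad T(u)=\{tu/\beta\},\qquad V(u)=\{gu/\eta\},$$
$$N(w,y)=\beta w+\eta y-n/\rho,\qquad\Omega(u)=pu+[0,\infty)\,n$$
satisfy (A1)–(A4). The constraint $bu\in\Omega(u)$ forces $u$ to be real and nonnegative. Testing (1) with $x=bu+n$ gives
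$$0\le\langle fu-n,n\rangle=u\,\Gamma(\psi)-1<0,$$
a contradiction.

For $H=\mathbb C\oplus H'$, let $h_i,T,V$ act on $H'$ as $\sigma_iI$, $(\alpha/\beta)I$ and $0$. Keep the formula for $N$, and let $\Omega(u)\subset\mathbb C$ depend only on the first component. The hypotheses persist, and the first component of a solution would solve the planar problem. □

For single valued data, the contraction argument of [10] shows that (2) implies (ii). Hence (2) implies (10).

If $h_1=h_2$, the increments $a$ and $b$ cancel. This smaller class of problems has its own exact range, which has a closed form. Write $h,\sigma,\delta$ for the common operator and its constants, and set
$$\Theta=\arccos\frac\sigma\delta+\arcsin\frac\nu\delta+\arccos\frac\alpha{\beta\mu}+\arcsin\frac{\eta\xi}{\beta\mu}.$$
Denote the four terms, in this order, by $\varphi,\chi,\varphi_0,\chi_0$.

**Theorem 3.3.** *Let $0<\nu<\sigma$ and $0<\eta\xi<\alpha$. Consider the problems (1) with $h_1=h_2=h$ that satisfy (A1)–(A4).*

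(a) *If $\dim H\ge2$, all of them are solvable if and only if $\Theta<\pi/2$. In that case, every choice in (A3) satisfies (3) with*
$$c=\rho(\sigma-\nu)(\alpha-\eta\xi)\cos\Theta,\qquad L=\rho(\beta\mu+\eta\xi),\qquad\kappa=\mu+\xi.$$

(b) *If $\dim H\ge4$, all those that satisfy (A3′) and have $\bigcup_u\Omega(u)$ bounded are solvable if and only if $\Theta\le\pi/2$.*

*Proof.* *Step 1: existence for $\Theta<\pi/2$.* We use (11), with $\|d\|=1$. Let $q=b-p$ with $\|p\|\le\nu$, and put $q_1=\langle q,d\rangle$ and $q_2=\|q-q_1d\|$. Then $q_1\ge\sigma-\nu>0$. For $\psi=\varphi+\chi<\pi/2$,
$$q_1\sin\psi-q_2\cos\psi\ge\sigma\sin\psi-\sqrt{\delta^2-\sigma^2}\cos\psi-\nu=\delta\sin\chi-\nu=0.$$
So $q$ makes an angle of at most $\varphi+\chi$ with $d$. In the same way, $f=\rho(t+g)$ has norm at least $\rho(\alpha-\eta\xi)$ and makes an angle of at most $\varphi_0+\chi_0$ with $d$. Hence the angle between $q$ and $f$ is at most $\Theta$. Minimizing over $p$ and undoing the normalization, we obtain
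$$\langle b,f\rangle\ge\nu\|d\|\|f\|+\rho(\sigma-\nu)(\alpha-\eta\xi)\cos\Theta\,\|d\|^2.\tag{12}$$
Theorem 3.1 now gives a solution. This step remains valid if $\nu=0$ or $\xi=0$.

*Step 2: nonexistence for $\Theta\ge\pi/2$.* Put $\lambda=\pi/(2\Theta)\le1$, and define complex numbers $b,q,p,t,g$ by
$$b=\delta e^{i\lambda\varphi},\qquad q=b-p=\delta\cos(\lambda\chi)\,e^{i\lambda(\varphi+\chi)},$$
$$t=\beta\mu e^{-i\lambda\varphi_0},\qquad t+g=\beta\mu\cos(\lambda\chi_0)\,e^{-i\lambda(\varphi_0+\chi_0)}.$$
Then $\operatorname{Re}b\ge\sigma$ and $\operatorname{Re}t\ge\alpha$. Also $|p|=\delta\sin(\lambda\chi)\le\nu$ and $|g|=\beta\mu\sin(\lambda\chi_0)\le\eta\xi$. The ratio $(t+g)/q$ is purely imaginary.

On $\mathbb C$, take $h(u)=bu$, $T(u)=\{tu/\beta\}$, $V(u)=\{gu/\eta\}$, $N(w,y)=\beta w+\eta y-1$ and $\Omega(u)=pu+\mathbb R$. Feasibility means that $qu$ is real, and then $\operatorname{Re}N(w,y)=-1$. So (1) fails for $x=bu+1$. The example extends to $H$ as in Theorem 3.2. It adapts the planar example in [17, Theorem 3.6]. This proves (a).

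*Step 3: nonexistence with compact constraints for $\Theta>\pi/2$.* Now $\lambda<1$, so $|g|<\eta\xi$. We work in $\mathbb C^2\cong\mathbb R^4$. Let $D$ be the closed unit disc of $\mathbb R^2\subset\mathbb C^2$, and let $S^1$ be its boundary circle. Following the classical arc-valued maps of the disc (see [12]), put $A(k)=S^1$ for $\|k\|\le1/2$, and
$$A(k)=\{a\in S^1:\ \angle(a,k)\le\pi-(\|k\|-\tfrac12)\}\qquad\text{for }\tfrac12\le\|k\|\le1.$$
On the annulus, the centre $k/\|k\|$ of this arc is $2$-Lipschitz and its half-length is $1$-Lipschitz. The two definitions agree at $\|k\|=1/2$. So $A$ is $3$-Lipschitz on $D$ in the Hausdorff metric. Note that $-k\notin A(k)$ for $k\in S^1$.

Let $B\subset\mathbb C^2$ be the closed ball of radius $1/(\delta-\nu)$ about $0$, and let $\varepsilon=(\eta\xi-|g|)/(3\delta)$. Keep the formulas for $h$ and $T$, and take
$$N(w,y)=\beta w+\eta y,\qquad V(u)=\eta^{-1}\big(gu+\varepsilon A(P_D[qu])\big),\qquad\Omega(u)=pP_B[u]+D.$$
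Since $|q|\le\delta$, the map $V$ is $\xi$-Lipschitz. Thus (A1), (A2), (A3′) and (A4) hold, and the sets $\Omega(u)$ lie in a fixed ball.

Suppose that $(u,w,y)$ is a solution. From $bu\in\Omega(u)$ we get $\delta\|u\|\le\nu\|u\|+1$. Hence $u\in B$ and $k=qu\in D$. For some $a\in A(k)$,
$$N(w,y)=\frac{t+g}q\,k+\varepsilon a.$$
The first term lies in $i\mathbb R^2$, which is orthogonal to $\mathbb R^2$. So (1) says that $\langle a,k'-k\rangle\ge0$ for all $k'\in D$. This forces $k=-a\in S^1$, contrary to $-k\notin A(k)$. The example extends to higher dimensions as before.

*Step 4: existence with bounded constraints for $\Theta=\pi/2$.* For $v,y\in H$, replace $\Omega$ by the constant set $\Omega(v)$ and $V$ by the constant $\{y\}$. This problem has $\nu=\xi=0$ and angle sum $\varphi+\varphi_0<\pi/2$. By Step 1 it has a solution. Choose one, and call its first component $S(v,y)$. We claim that
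$$\|S(v',y')-S(v,y)\|\le m:=\max\{\|v'-v\|,\ \|y'-y\|/\xi\}.\tag{13}$$
Let $d,b,t,g,f$ be the increments between the two solutions, and suppose that $\|d\|>m$. Put $\lambda=m/\|d\|<1$. By (A3′) and Lemma 2.2, $\langle t,d\rangle\ge\alpha\|d\|^2$ and $\|t\|\le\beta\mu\|d\|$. Also $\|g\|\le\lambda\eta\xi\|d\|$. Replacing $(\nu,\xi)$ by $(\lambda\nu,\lambda\xi)$ makes the angle sum less than $\pi/2$, so (12) gives $\langle b,f\rangle>\nu m\|f\|$. But Lemma 2.3, applied to the normals $-F$ at the two solutions, gives $\langle b,f\rangle\le\nu m\|f\|$. This proves (13).

By (13), the map $\Sigma(v)=\{S(v,y):y\in V(v)\}$ has compact values and is nonexpansive in the Hausdorff metric. Its values lie in the bounded set $h^{-1}(\bigcup_v\Omega(v))$, so it maps some closed ball into itself. Lim's theorem [5] states that a nonexpansive map from a nonempty bounded closed convex subset of a uniformly convex Banach space into its nonempty compact subsets has a fixed point. A point $u\in\Sigma(u)$ yields a solution of (1). □

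**Remark 3.1.** Let $h_1=h_2=I$ and
$$\vartheta=\arcsin\frac\alpha{\beta\mu}-\arcsin\frac{\eta\xi}{\beta\mu}>0.$$
With the best choice of $\rho$, condition (2) reads $\nu<1-\cos\vartheta$. The exact condition is $\nu<\sin\vartheta$. For $\alpha=1$, $\beta\mu=10$ and $\eta\xi=1/2$, the bound on $\nu$ rises from about $0.00126$ to about $0.0501$. For $\xi=0$ and single valued $T$, we recover the bound of [8].

**Remark 3.2.** The obstruction in Step 3 has no single valued analogue in finite dimensions. For single valued data and uniformly bounded constraint sets, Brouwer's theorem applies to $u\mapsto h^{-1}(P_{\Omega(u)}[h(u)-F(s)])$ and gives a solution for all values of the constants.

## 4. Iterative Methods

The proof of Theorem 3.1 solves an implicit equation at each step. Because of the tolerance in (8), a fixed number of explicit steps is enough. Suppose that $h_2$ is $\sigma_2$-strongly monotone with $\sigma_2>\nu$. In addition to (4), set
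$$\lambda=\frac{\sigma_2-\nu}{(\delta_2+\nu)^2},\qquad\varepsilon=\frac{\sigma_2-\nu}{\delta_2+\nu},\qquad J=\Big\lceil\frac4{\varepsilon^2}\ln\frac4\omega\Big\rceil .$$

**Algorithm 4.1.** *Start from any admissible $s_0$. Given $s_k$, compute $z_k$ from (7), put $v_0=u_k$, and let*
$$v_{j+1}=v_j-\lambda\big(h_2(v_j)-P_{\Omega(v_j)}[z_k]\big),\qquad j=0,\dots,J-1.$$
*Set $u_{k+1}=v_J$, and choose $w_{k+1},y_{k+1}$ so that $s_{k+1}$ is a successor of $s_k$.*

Since $P_{\Omega(v_0)}[z_k]=x_k$, an iteration uses $J$ projections, one selection from each of $T$ and $V$, and no inverse operator. We note two special cases.

I. In the ranges of Theorems 3.2 and 3.3(a), any choice as in (A3) is a successor. Under (A3′), one may simply take points of $T(u_{k+1})$ and $V(u_{k+1})$ nearest to $w_k$ and $y_k$.

II. If one uses $J=1$ and $\gamma=1$ instead of the values above, the update of $u_k$ is that of [10, Algorithm 4.1].

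**Theorem 4.1.** *Let (A4) and Assumption 3.1 hold. Let $h_2$ be $\delta_2$-Lipschitz and $\sigma_2$-strongly monotone, with $\sigma_2>\nu$. Then the sequence generated by Algorithm 4.1 converges strongly to a solution of (1), at the linear rate (9). In particular, this holds under (A1)–(A4) and (10), and in the setting of Theorem 3.3(a) when $\Theta<\pi/2$.*

*Proof.* The map $G(v)=h_2(v)-P_{\Omega(v)}[z_k]$ is $(\sigma_2-\nu)$-strongly monotone and $(\delta_2+\nu)$-Lipschitz. Hence $I-\lambda G$ is a contraction with constant $\sqrt{1-\varepsilon^2}$. We have $\lambda G(v_j)=v_j-(I-\lambda G)(v_j)$ and $G(v_0)=R(s_k)$. Therefore
$$\|G(v_J)\|\le(1-\varepsilon^2)^{J/2}\|R(s_k)\|\le e^{-J\varepsilon^2/2}\|R(s_k)\|\le\frac{\omega^2}{16}\|R(s_k)\|.$$
This is (8), and Lemma 3.3 completes the proof. □

## 5. Wiener-Hopf Equations Technique

We now treat the normal vector as an unknown, in the spirit of Shi [15]. This permits arbitrarily short steps, so that the hypotheses are needed only locally. Let $X$ be the set of pairs $(s,n)$ such that $s$ is admissible and
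$$h_2(u)=P_{\Omega(u)}[h_2(u)+n].$$
On $X$, put $E(s,n)=\gamma F(s)+n$. Lemma 2.1 gives the following equivalence.

**Lemma 5.1.** *A triple $s$ solves (1) if and only if $E(s,n)=0$ for some $n$ with $(s,n)\in X$.*

With $z=h_2(u)+n$, this is the Wiener-Hopf equation $\gamma F(s)+(I-P_{\Omega(u)})[z]=0$. We use the following damped step.

**Algorithm 5.1.** *Given $(s,n_0)\in X$ and $0<\lambda\le1$, put $E=E(s,n_0)$ and*
$$x=P_{\Omega(u)}[h_2(u)+n_0-\lambda E],\qquad n=h_2(u)+n_0-\lambda E-x,\qquad z=x+\tau n.$$
*Solve $h_2(u')=P_{\Omega(u')}[z]$, choose a successor $s'$ at $u'$, and set $n'=(z-h_2(u'))/\tau$.*

**Theorem 5.1.** *Let $T,V$ have closed graphs, let $h_2$ be a $\delta_2$-Lipschitz homeomorphism of $H$, and let $c,L,\kappa>0$. Suppose that for each admissible $s=(u,w,y)$ there are $\nu_s\ge0$ and $r_s>0$ such that, whenever $\|u'-u\|<r_s$,*

(i) *$\|P_{\Omega(u')}[z]-P_{\Omega(u)}[z]\|\le\nu_s\|u'-u\|$ for all $z\in H$;*

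(ii) *some admissible $s'=(u',w',y')$ satisfies (3) with $\nu_s$ in place of $\nu$.*

*Then problem (1) has a solution.*

*Proof.* We use the constants (4), which do not involve $\nu$. For $z\in H$, put $\Phi_z(x)=P_{\Omega(h_2^{-1}(x))}[z]$. Fix $x=h_2(u)$ and an admissible $s$ at $u$. If $x'=h_2(u')$ is close enough to $x$, then (i) and (5) give
$$\|\Phi_z(x')-\Phi_z(x)\|\le\nu_s\|d\|\le\|b\|-\ell\|d\|\le(1-2\omega)\|x'-x\|.$$
A pointwise Lipschitz bound that holds at every point extends along segments to a global bound. So $\Phi_z$ is a contraction with constant $1-2\omega$, and the equation in Algorithm 5.1 has a unique solution for every $z$. This also shows that $X$ is nonempty. By (i), the map $(u,z)\mapsto P_{\Omega(u)}[z]$ is continuous. Hence $X$ is closed in $H^4$, and complete for the sum of the norms.

Suppose that (1) has no solution, so that $E\neq0$ on $X$. Fix $(s,n_0)\in X$, consider Algorithm 5.1, and put $q=x-h_2(u)$. Nonexpansiveness gives $\|q\|\le\lambda\|E\|$. Since $\Phi_z(h_2(u))=x$, the contraction estimate yields
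$$\|h_2(u')-h_2(u)\|\le\frac{\lambda\|E\|}{2\omega}.$$
For small $\lambda>0$ we therefore have $\|u'-u\|<r_s$. Fix such a $\lambda$. Then the successor exists, $(s',n')\in X$, and Lemma 3.2 applies with $\nu_s$ and with this $q$.

Put $E'=E(s',n')$. As $n-n_0=-\lambda E-q$, we have
$$E'=(1-\lambda)E+(\gamma f+n'-n-q).$$
By (6),
$$\|E\|-\|E'\|\ge\frac{\omega^2}4\lambda\|E\|>0,\qquad\|E'-E\|\le2\lambda\|E\|,\qquad\gamma\|f\|\le\ell\|d\|\le\lambda\|E\|.$$
Thus $\|n'-n_0\|=\|E'-E-\gamma f\|\le3\lambda\|E\|$. The distance from $(s,n_0)$ to $(s',n')$ is consequently at most
$$\Big(\frac{1+\kappa}\ell+3\Big)\lambda\|E\|\le C\big(\|E\|-\|E'\|\big),\qquad C=\frac4{\omega^2}\Big(\frac{1+\kappa}\ell+3\Big).$$

Caristi's theorem [3] states that a self-map $\Psi$ of a nonempty complete metric space has a fixed point if $\operatorname{dist}(a,\Psi a)\le\phi(a)-\phi(\Psi a)$ for all $a$, for some lower semicontinuous $\phi\ge0$. Apply it to the step just constructed, with $\phi=C\|E\|$. A fixed point contradicts $\|E'\|<\|E\|$. □

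**Example 5.1.** On $H=\mathbb R$, let $m(u)=2u+\sin u$, $h_1=h_2=I+m$, $F(s)=u$ and $\Omega(u)=[1-|m(u)|,\,1+|m(u)|]$. Hypothesis (A4) requires $\nu\ge3$, whereas $\min h_2'=2$. So (5) fails, and hence so does Assumption 3.1. Theorem 5.1 still applies, with $\nu_s=m'(u)+1/4$, $c=1/2$ and $L=1$.

## 6. Conclusion

In dimension at least two, the sufficient condition (2) of [10] can be replaced by (10), and no weaker condition on the same constants guarantees solvability. On this range, the principal operator may be truly multivalued, its values may be nonconvex and noncompact, and Algorithm 4.1 converges linearly. For $h_1=h_2$, the exact condition is $\Theta<\pi/2$. Under (A3′) and in dimension at least four, uniformly bounded constraints add only the endpoint $\Theta=\pi/2$. We do not claim that the rate (9) is optimal, or that the unmodified algorithms of [10] converge on the whole range.
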